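# A Short Proof of the Stability Region for Two-class Multiserver-job Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job system, a job may hold many servers at once. Grosof, Harchol-Balter and Scheller-Wolf found the stability region of such a system with two job classes, Poisson arrivals, class-dependent exponential service times, and first-come-first-served (FCFS) scheduling. The main difficulty is a product formula for the saturated system, whose queue never empties. Existing proofs determine the transition graph of a Markov chain, and then check its balance equations or find suitable cuts in it.

We give a short, self-contained proof of the full theorem that does without the transition graph. It rests on one observation: in the saturated system, a job entering service never leaves room for a large job. This determines the probability that the number of small jobs in service climbs above its current value before returning to it, and the product formula follows. A standard drift argument then gives the stability region.

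## 1 Introduction

Jobs in computing clusters often reserve a block of servers for their whole duration. Under FCFS scheduling, a large job at the head of the queue can hold up everything behind it while servers stand idle. The load that the system can sustain therefore depends on how jobs fit together, and cannot be read off from their mean demand.

### 1.1 The two-class theorem

Grosof, Harchol-Balter and Scheller-Wolf [1] determined this load for two classes of jobs, small and large, with Poisson arrivals and a separate exponential service rate for each class. They showed that the stability threshold is the throughput of the *saturated system*, which has an endless supply of waiting jobs. They then expressed that throughput through a product-form stationary distribution.

### 1.2 Perspective: Cycles vs. transitions

The state of the saturated system is determined by the number $a$ of small jobs in service. Its transitions are awkward to list, because one completion can let many jobs in. We avoid listing them by asking a single question: starting from $a$, does the system climb above $a$ before it comes back?

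The answer turns on the class of one job, however long the system first spends below $a$. Its probability can therefore be written down at once. Since $a$ can only fall one step at a time, that probability gives the ratio between the stationary probabilities of $a+1$ and $a$.

### 1.3 Contributions

We prove the three theorems that make up the main result of [1], for all server needs $n_1<n_2\le n$ and all positive service rates. Our contribution is the proof of the product formula in Section 5. It needs no list of transitions, no auxiliary states, no sums over predecessor states, and no separate treatment of boundary states.

The passage from throughput to stability uses a known technique, which we carry out in full. Beyond the basic theory of Markov chains, we use only the cycle formula for stationary distributions and Foster's criterion. Both are stated where they are needed.

### 1.4 Outline

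Section 2 compares our proof with earlier ones. Section 3 sets up the model, and Section 4 states the theorems. Sections 5, 6 and 7 prove them in turn, and Section 8 concludes.

## 2 Prior work

### 2.1 The two-class product form

In 2020, Grosof, Harchol-Balter and Scheller-Wolf [1] proved the product formula by verification; see also [2]. They classify the transitions into eight types and split each balance equation by the class of the completing job. They then check four families of equations and several boundary cases, using a telescoping identity proved by induction. We take from them the model, the delayed sampling of job classes, the indexing of states by $a$, and our running example. We assume none of their lemmas.

In 2025, Comte and Grosof [3] explained the product form through cuts in the transition graph. Theirs is the closest work to ours, and the simplest earlier approach that we know. They look for cuts whose crossing edges leave from just one state on each side. Such a cut gives the ratio of two stationary probabilities.

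The chain observed at completions does not always have these cuts. In our running example, state 3 can jump to both 4 and 5, which rules out such a cut for the pair 4, 5. To obtain them, one enlarges the chain so that each sampling of a job is a step of its own, nearly doubling the number of states. One then determines the enlarged graph, finds the cuts, and eliminates the added states. This route applies to arbitrary transition probabilities on the same graph. Our argument is specific to the queue, and needs none of these four steps.

The special case $n_1=1$, $n_2=n$, in which the two classes are never served together, has direct treatments by Olliaro et al. [4] and by Grosof and Ayhan [5].

### 2.2 Saturation and stability

Baccelli and Foss [6] proved that saturated throughput determines stability for a broad class of monotone systems. Baccelli et al. [7] recently studied multiserver jobs through a stochastic recurrence equation. For Markovian models, the corresponding tool is Neuts's mean drift condition [8]. The proof in [1] couples the queue to an augmented saturated system, samples it at long intervals, and applies Foster's criterion [9].

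We instead correct the number of jobs by a solution of Poisson's equation, which makes its drift constant. This device is standard. In the multiserver-job setting it is, up to sign, the "relative completions" function of Grosof, Hong, Harchol-Balter and Scheller-Wolf [10].

### 2.3 Cycle methods

Computing stationary distributions from return cycles is classical [11], and underlies the state reduction method of Grassmann, Taksar and Heyman [12]. Our identity (4) is an instance of this idea. What we add is that the cycle probabilities of the two-class system can be found by inspection (Lemmas 1 and 3).

## 3 System model

There are $n$ servers. A class $i$ job holds $n_i$ of them for an independent $\mathrm{Exp}(\mu_i)$ time, where $1\le n_1<n_2\le n$ and $\mu_1,\mu_2>0$. Each job independently has class $i$ with probability $p_i$, where $p_1+p_2=1$. At most $A=\lfloor n/n_1\rfloor$ jobs can be in service together.

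We assume $p_1,p_2>0$. If instead some $p_i=1$, the system is an M/M/$k$ queue with $k=\lfloor n/n_i\rfloor$, and the formulas below reduce to its threshold $k\mu_i$.

Jobs enter service in FCFS order, and we call each entry an *admission*. We regard simultaneous admissions as happening one after another. Whenever at least $n_1$ servers are idle and a job is waiting, we look at the class of the *head job*, the first one in the queue. If it fits, we admit it and repeat. Otherwise it has class 2, and we call it *blocking*. Classes that we have not yet looked at are i.i.d. and independent of the past.

### 3.1 Non-saturated system

Here jobs arrive as a Poisson process of rate $\lambda>0$. The state is $[q,h,a,b]$, where $a$ and $b$ count the class 1 and class 2 jobs in service, $h\in\{0,1\}$ counts blocking jobs, and $q$ counts the other waiting jobs.

This continuous-time Markov chain has bounded rates. It is irreducible, since each state can be reached from the empty state by arrivals and leads back to it by completions.

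### 3.2 Saturated system

Here the queue is infinite and the state is $[h,a,b]$. Between completions the head job does not fit, so fewer than $n_2$ servers are idle. Thus $a$ determines the number $b_a$ of class 2 jobs in service and the number $r_a$ of idle servers, by division with remainder:

$$
n-an_1=b_an_2+r_a,\qquad 0\le r_a<n_2. \tag{1}
$$

It also determines $h$. If $r_a\ge n_1$, then $h_a=1$ and we call $a$ *blocking*. Otherwise $h_a=0$ and we call $a$ *non-blocking*. We therefore name the states $0,1,\dots,A$. Our state $a$ is the state $s_1(a)=[h_a,a,b_a]$ of [1].

For $0\le j\le b_0$, the only non-blocking state with $j$ class 2 jobs in service is $s_2(j)=\lfloor (n-jn_2)/n_1\rfloor$. For example, when $(n_1,n_2,n)=(3,10,30)$, the states are $0,\dots,10$, and the non-blocking ones are $0,3,6,10$.

In state $a$, the completion rate and the probabilities that the next completion has class 1 or class 2 are

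$$
\nu_a=a\mu_1+b_a\mu_2,\qquad f_1(a)=\frac{a\mu_1}{\nu_a},\qquad f_2(a)=\frac{b_a\mu_2}{\nu_a}.
$$

A *transition* is a completion together with the admissions that it triggers. The *embedded chain* records the state after each transition, whether or not it has changed. We write $P$ for its transition matrix.

## 4 Overview of results

The following theorems, all for the model of Section 3, are due to [1]. The first two evaluate the saturated throughput.

**Theorem 1.** *The embedded chain has the unique stationary distribution*

$$
\pi_a=C\,p_1^{a}\,p_2^{\,b_a+h_a}\prod_{i=1}^{a}\frac1{f_1(i)}\prod_{j=1}^{b_a}\frac1{f_2(s_2(j))},\qquad 0\le a\le A, \tag{2}
$$

*where $C$ makes the sum equal to 1.*

**Theorem 2.** *In continuous time, the saturated system has throughput $X$ and stationary distribution $\mathfrak p$ given by*

$$
X=\Big(\sum_{a=0}^{A}\frac{\pi_a}{\nu_a}\Big)^{-1},\qquad \mathfrak p_a=X\,\frac{\pi_a}{\nu_a}.
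$$

The third identifies this throughput as the stability threshold.

**Theorem 3.** *The non-saturated system is positive recurrent if $\lambda<X$, and transient if $\lambda>X$.*

## 5 The embedded chain: Proof of Theorem 1

We first describe the system just after an admission. From this we read off two probabilities, one for stepping down and one for climbing up.

### 5.1 After an admission

**Lemma 1.** *In the saturated system:*

*(a) A class 1 completion triggers at most one admission.*

*(b) Suppose an admission leaves exactly $a$ class 1 jobs in service. If $a$ is non-blocking, the transition ends at $a$. If $a$ is blocking then, given the past, the transition ends at $a$ with probability $p_2$ and above $a$ with probability $p_1$.*

*Proof.* Just before a completion, the head job needs more servers than are idle. A class $i$ completion frees $n_i$ servers. So if the head job is then admitted, **fewer than $n_i$ servers remain idle**, and the same is true after any further admission. Taking $i=1$ gives (a).

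For (b), fewer than $n_2$ servers are idle, so by (1) exactly $r_a$ are idle. If $r_a<n_1$, nothing more fits. Otherwise we look at the next job for the first time. It blocks if it has class 2, and it is admitted if it has class 1. ∎

### 5.2 Stepping down

A transition contains one completion, so it lowers the state by at most one. Let $d_a=P(a,a-1)$ for $a\ge1$.

**Lemma 2.** *We have $d_a=f_1(a)$ if $a$ is blocking, and $d_a=p_2f_1(a)$ otherwise.*

*Proof.* A step down requires a class 1 completion. A class 1 head job would then replace the completed job. A class 2 head job either keeps waiting or, by Lemma 1(a), is the only job admitted. So the chain steps down exactly when a class 1 job completes and the head job has class 2. The latter is certain in a blocking state, and has probability $p_2$ otherwise. ∎

In particular, the chain can descend from $A$ through every state to $0$. It can also get from $0$ to $A$: let all the class 2 jobs in service or blocking complete, while every new job that we look at has class 1. So the chain is irreducible, and has a unique stationary distribution $\pi$.

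### 5.3 Climbing up

A *cycle from $a$* is the path of the embedded chain from $a$ until its first return to $a$, possibly after a single step. Let $u_a$ be the probability that the cycle visits a state above $a$.

**Lemma 3.** *We have $u_a=p_1$ if $a$ is blocking, and $u_a=p_1f_2(a)$ otherwise.*

*Proof.* Let $D$ be the event that the first completion has class 2 and the head job at that time has class 1. On $D$, that job is admitted and the chain moves above $a$.

Outside $D$, the chain can neither return to $a$ nor exceed $a$ until some admission leaves exactly $a$ class 1 jobs in service. Indeed, if the first completion has class 2, the admission of the class 2 head job is already of this kind. If it has class 1, the count drops to $a-1$, and it can rise only through admissions, one job at a time. The chain returns to $a$ almost surely, so such an admission occurs. Apply Lemma 1(b) to the first one.

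If $a$ is blocking, $D$ is impossible, and the lemma gives $u_a=p_1$. If $a$ is non-blocking, that admission ends the cycle, so $u_a=\Pr(D)=p_1f_2(a)$. ∎

### 5.4 Completing the proof of Theorem 1

We use the cycle formula [11, Theorems 1.7.5 and 1.7.6]: in a finite irreducible chain, a cycle from $a$ visits any other state $a'$ an expected $\pi_{a'}/\pi_a$ times.

Fix $a<A$. By this formula, the expected number of steps from $a+1$ to $a$ in a cycle from $a$ is $d_{a+1}\pi_{a+1}/\pi_a$. The chain descends one state at a time, so the cycle contains exactly one such step if it goes above $a$, and none otherwise. Hence

$$
\pi_a u_a=\pi_{a+1}d_{a+1}. \tag{3}
$$

Since $d_{a+1}>0$, this determines the stationary distribution:

$$
\pi_a=\pi_0\prod_{i=1}^{a}\frac{u_{i-1}}{d_i}. \tag{4}
$$

To see that (4) is the product (2), it suffices to check that (2) also satisfies (3). Increasing $a$ by one in (1) subtracts $n_1$ from the remainder, which lowers the quotient by one exactly when $r_a<n_1$. Thus $b_{a+1}+1=b_a+h_a$. Substituting (2) and Lemmas 2 and 3, both sides of (3) become

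$$
C\,p_1^{a+1}\,p_2^{\,b_{a+1}+1}\prod_{i=1}^{a}\frac1{f_1(i)}\prod_{j=1}^{b_{a+1}}\frac1{f_2(s_2(j))}.
$$

On the right, $d_{a+1}=p_2^{1-h_{a+1}}f_1(a+1)$ completes the power of $p_2$ and cancels the factor $i=a+1$. On the left, $u_a$ supplies one $p_1$. If $a$ is non-blocking, it also supplies $f_2(a)$, which cancels the factor $j=b_a$ because $a=s_2(b_a)$. ∎

## 6 Saturated throughput: Proof of Theorem 2

The saturated system has generator $Q=\mathrm{diag}(\nu)(P-I)$. The numbers $\mathfrak p_a=X\pi_a/\nu_a$ sum to 1 and satisfy $\mathfrak pQ=X\pi(P-I)=0$, so they form its stationary distribution. Its throughput is $\sum_a\mathfrak p_a\nu_a=X$. ∎

## 7 The stability threshold: Proof of Theorem 3

We construct a function whose drift is exactly $\lambda-X$ outside a finite set, and use it for both halves of the theorem. The *drift* of a function at a state is the sum, over all jumps from that state, of the jump's rate times the change in the function.

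### 7.1 A function with constant drift

Since $Q$ is irreducible, its left null space is spanned by $\mathfrak p$. Its range therefore consists of all vectors orthogonal to $\mathfrak p$. By Theorem 2, $(\nu_a-X)_a$ is such a vector, so there is a $g$ with

$$
(Qg)(a)=\nu_a-X,\qquad 0\le a\le A.
$$

Adding a constant, we may take $g\ge0$.

In the non-saturated system, let $N$ be the total number of jobs, and set $V=N+g(a)$. Let $\mathcal E$ be the finite set of states with $N\le A+1$. Outside $\mathcal E$, a job is already waiting, so an arrival raises $N$ and leaves $a$ unchanged. A completion leaves more than $A$ jobs, so the queue does not run out and $a$ moves according to $P$. The drift of $V$ outside $\mathcal E$ is therefore

$$
\lambda-\nu_a+(Qg)(a)=\lambda-X. \tag{5}
$$

### 7.2 Completing the proof of Theorem 3

Suppose $\lambda<X$. Foster's criterion [9], after uniformization, says that an irreducible chain with bounded rates is positive recurrent if some nonnegative function has finite drift everywhere and drift at most $-\epsilon<0$ outside a finite set. By (5), $V$ is such a function.

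Suppose $\lambda>X$. The jump rates and the jumps of $V$ are bounded, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. So for some constant $K$ and all small enough $\theta>0$, the drift of $e^{-\theta V}$ outside $\mathcal E$ is at most

$$
e^{-\theta V}\big(-\theta(\lambda-X)+K\theta^2\big)\le0.
$$

Thus $e^{-\theta V}$, stopped on entering $\mathcal E$, is a bounded supermartingale. With $M=\max_{\mathcal E}V$, the probability of ever reaching $\mathcal E$ from a state $y$ is then at most $e^{-\theta(V(y)-M)}$. This is less than 1 when $y$ has more than $M$ jobs, so the chain is transient. ∎

## 8 Conclusion and Discussion

The saturated two-class system can jump over many states at once, yet its stationary distribution obeys (3), the recursion of a birth-death chain. Lemma 1 is the reason. After any admission, the number of small jobs in service determines the entire service configuration, and the queue is unexamined. Whatever the system does below $a$, it therefore faces the same situation when it climbs back.

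This also shows where the restriction to two classes enters. The bound on idle servers in the proof of Lemma 1 holds for any number of classes. With three or more, however, that bound and the count of one class need not determine the other counts, so the outcome of a cycle can depend on the path it took.

## References

[1] I. Grosof, M. Harchol-Balter and A. Scheller-Wolf. Stability for two-class multiserver-job systems. arXiv:2010.00631, 2020.

[2] I. Grosof, M. Harchol-Balter and A. Scheller-Wolf. New stability results for multiserver-job models via product-form saturated systems. *ACM SIGMETRICS Performance Evaluation Review*, 51(2), 2023.

[3] C. Comte and I. Grosof. Graph-based product form. arXiv:2502.13890, 2025.

[4] D. Olliaro, M. Ajmone Marsan, S. Balsamo and A. Marin. The saturated multiserver job queuing model with two classes of jobs: Exact and approximate results. *Performance Evaluation*, 162, 2023.

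[5] I. Grosof and H. Ayhan. Multiserver-job response time under multilevel scaling. arXiv:2505.04754, 2025.

[6] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability*, 32(2):494–507, 1995.

[7] F. Baccelli, D. Olliaro, M. Ajmone Marsan and A. Marin. The multiserver-job stochastic recurrence equation for cloud computing performance evaluation. arXiv:2601.20653, 2026.

[8] M. F. Neuts. *Matrix-Geometric Solutions in Stochastic Models*. Johns Hopkins University Press, 1981.

[9] F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics*, 24(3):355–360, 1953.

[10] I. Grosof, Y. Hong, M. Harchol-Balter and A. Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. *Performance Evaluation*, 162, 2023.

[11] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

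[12] W. K. Grassmann, M. I. Taksar and D. P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33(5):1107–1116, 1985.
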